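\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\spn}{span}
\newtheorem{assumption}{{\sc Assumption}}
\newtheorem{definition}{{\sc Definition}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{proposition}{{\sc Proposition}}
\newtheorem{lemma}{{\sc Lemma}}

\begin{document}

\begin{center}
{\Large Which Scales Admit Double-Robust Estimation in Difference-in-Differences?\\[3pt]
A Classification for Variation-Independent Working Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{ABSTRACT}

\noindent Difference-in-differences (DID) requires a scale on which trends are parallel. Double-robust estimators are standard on the additive scale. We determine the analytic scales on which they exist. We allow any estimator, and working models for any two smooth, finite-dimensional, variation-independent features of the law of the data given covariates. Double robustness means uniform consistency when either model is correct, with no smoothness in the covariates. The conditional laws have finite support, or are mixtures of finitely many fixed laws. We first treat every estimand that averages a smooth function of the conditional law. Locally, such an estimand admits a double-robust estimator if and only if the function is an eigenvalue of an affine matrix pencil, with a left eigenvector determined by one working model and a right eigenvector by the other. We then classify the scales. With panel data, only the additive and the (shifted) logarithmic scale qualify. With repeated cross sections of unrestricted composition, the scales that qualify are exactly the canonical links of the six exponential families with quadratic variance. In this sense logit DID is double-robust in the second design but not in the first, and probit DID in neither.

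\section{Introduction}\label{sec:intro}

A difference-in-differences (DID) analysis imputes the untreated outcome of a treated group from the change seen in a control group. When trends are parallel only given covariates, the analyst can model the control trend or the propensity score \citep{Abadie2005}. \citet{LiLi2019} and \citet{SantAnnaZhao2020} combined the two into double-robust (DR) estimators, which remain consistent if one of the models is wrong. These estimators assume parallel trends on the additive scale. As \citet{LiLi2019} point out in their study of crash counts, the assumption depends on the scale; see also \citet{Roth2023}. For counts and binary outcomes it is often stated instead on a logarithmic, logit or probit scale \citep{Wooldridge2023}. We ask on which scales double robustness is possible.

The difficulty is that the working models are not given in advance. \citet{RobinsRotnitzky2001} raised the general question of when DR estimators exist, and gave necessary conditions for a specified pair of models. For partially linear logistic regression, the usual pair admits no DR estimator. One was later found by changing the pair \citep{Chen2007,Tchetgen2010}. A negative answer for a scale should therefore cover pairs of working models that nobody has yet proposed.

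The results we know of fix the parametrization. \citet{Robins2008} introduced a class of functionals with bilinear influence functions, and \citet{Rotnitzky2021} characterized the functionals whose bias has a prescribed product form. \citet{Chernozhukov2022} related double robustness of a moment function to its being affine in the nuisance functions. \citet{Ying2024} gave geometric conditions for an influence function to be DR. \citet{Balakrishnan2023} and \citet{Jin2025} proved lower bounds for all estimators when specified nuisance functions are known to a given accuracy. Within DID, \citet{SantAnnaXu2023} treat changing composition and \citet{Escanciano2026} study second-order corrections, both on the additive scale. \citet{Tchetgen2024} work on an odds-ratio scale, with an estimator that needs a correct odds-ratio model together with one of two further models.

In this paper the estimator is arbitrary, and so is the pair of working models, subject to the following restrictions. The models describe smooth, finite-dimensional, variation-independent features of the conditional law given covariates. That law has finite support, or is a mixture of finitely many fixed laws. Consistency must be uniform over all ways in which it can depend on the covariates. Under these conditions we prove three results.

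First, for any estimand that averages a smooth function of the conditional law, we give a necessary and sufficient condition for local double robustness. If any DR estimator exists, then one exists in the form of a two-sided Rayleigh quotient, with a product formula for its bias. Product bias is thus a consequence of double robustness. Second, with panel data, the only analytic scales that admit a DR estimator are the additive one and, after a shift, the logarithmic one. Third, with repeated cross sections of unrestricted composition, an analytic scale admits one exactly when it is the canonical link of one of the six quadratic-variance families of \citet{Morris1982}. This gives a DR estimator for logit DID in that design.

Section \ref{sec:general} sets out the problem and states the general criterion. Section \ref{sec:app} applies it to the two designs, and Section \ref{sec:dis} discusses its limits. Proofs are in the Appendix.

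\section{Double Robustness on a General Scale}\label{sec:general}

\subsection{Causal Estimands}

We observe $N$ independent copies of $(X,W)$, where $X$ denotes covariates. Units with $G=1$ are treated in period $1$, units with $G=0$ are never treated, and nobody is treated in period $0$. There is no interference or anticipation.

In the \emph{panel design}, $W=(G,Y_0,Y_1)$. Let $e=\Pr(G=1|X)$ and $m_{jT}=\E[Y_T(0)|G=j,X]$, where $Y_T(0)$ is the untreated outcome in period $T$. The data identify $m_{00}$, $m_{01}$ and $m_{10}$, while $m_{11}$ is counterfactual. Our target is $\theta=\E[e\,m_{11}]$. The counterfactual mean among the treated is $\theta_0=\theta/\Pr(G=1)$. Their observed mean $\theta_1$ and $\Pr(G=1)$ are estimated by sample averages. Hence $\theta$ is the only difficult part of the crash frequency difference $\theta_1-\theta_0$ and of the crash modification factor $\theta_1/\theta_0$ studied by \citet{LiLi2019}.

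In the \emph{cross-section design}, each unit is seen in one period $T$, and $W=(G,T,Y)$. For each group--period cell $c\in\{00,01,10,11\}$, let $e_c$ be its probability given $X$, and let $m_c$ be the mean of $Y(0)$ given $X$ and the cell. The $e_c$ are unrestricted, so the composition of the groups may change over time. The target is $\theta=\E[e_{11}m_{11}]$.

\subsection{Assumptions}

\begin{assumption}\label{as:pt}(Parallel Trend on the Scale $g$)
For a known real-analytic function $g$ with $g'>0$ on an open interval $I$,
\[
g(m_{11})-g(m_{10})=g(m_{01})-g(m_{00}).
\]
\end{assumption}

We write $V=1/g'$. If $g$ is the canonical link of an exponential family, then $V$ is its variance function. Assumption \ref{as:pt} makes $\theta$ the average of a known function of the law of $W$ given $X$. We describe that law as follows.

\begin{assumption}\label{as:family}(Outcome Family)
Let $Q_0,\ldots,Q_k$ be linearly independent probability laws. Put $Q_p=Q_0+\sum_{j=1}^kp_j(Q_j-Q_0)$ for $p$ in the open simplex of $\R^k$. The law of $W$ given $X$ is $Q_{p(X)}$, for a measurable function $p(\cdot)$.
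\end{assumption}

Point masses $Q_j$ give all laws with a given finite support. Other choices, such as Poisson laws, allow unbounded counts. By linear independence there is a bounded statistic $S=S(W)\in\R^k$ with $\E[S|X]=p(X)$. We take $X$ to be uniform on $[0,1]$. Only the impossibility results use this, and they hold even though the law of $X$ is known. Our general estimand is
\begin{equation}\label{eq:theta}
\theta=\E[F\{p(X)\}],
\end{equation}
where $F$ is a known smooth (infinitely differentiable) function on an open subset of the simplex.

A working model specifies how a feature of $Q_{p(X)}$ depends on $X$. The feature may be a propensity score, a vector of means, a dispersion parameter, an odds ratio, or any other smooth function of $p$.

\begin{assumption}\label{as:pair}(Variation-Independent Working Pair)
The features $\alpha(p)\in\R^r$ and $\beta(p)\in\R^s$ are smooth on an open set, on which the Jacobian of $(\alpha,\beta)$ has rank $r+s$.
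\end{assumption}

We call such $(\alpha,\beta)$ a \emph{working pair}. The rank condition is the local form of the usual requirement that neither working model constrain the other. For an open set $U$ and $\bar p\in U$, let
\[
A(\bar p)=\{p\in U:\alpha(p)=\alpha(\bar p)\},\qquad B(\bar p)=\{p\in U:\beta(p)=\beta(\bar p)\}.
\]
Let $\mathcal P_U(\bar p)$ be the set of laws for which $p(\cdot)$ takes all its values in $A(\bar p)$, or all its values in $B(\bar p)$.

\begin{definition}\label{def:dr}
A working pair is double-robust at $p_0$ if $p_0$ has an open neighborhood $U$ with the following property. For each $\bar p\in U$, some sequence of estimators converges in probability to $\theta$ uniformly over $\mathcal P_U(\bar p)$.
\end{definition}

Apart from uniformity, the definition asks for little. The two working functions are constants that the estimator is told, the neighborhood may be very small, and no rate is required. Uniformity is what gives it content. Without uniformity, a universally consistent nonparametric regression would qualify while using neither model. This way of expressing the curse of dimensionality is due to \citet{RobinsRitov1997}.

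\subsection{Extant Methods: Additive and Multiplicative Scales}\label{sec:extant}

Bars will denote working values, which may depend on $X$. On the additive scale, the panel estimator of \citet{LiLi2019} estimates $\theta$ by the sample mean of
\begin{equation}\label{eq:add}
\begin{pmatrix}1&\bar w\end{pmatrix}
\begin{pmatrix}GY_0&G\\(1-G)(Y_1-Y_0)&-(1-G)\end{pmatrix}
\begin{pmatrix}1\\ \bar\delta\end{pmatrix}.
\end{equation}
The true values are $w=e/(1-e)$ and $\delta=m_{01}-m_{00}$. On the logarithmic scale, $\theta$ belongs to the class of \citet{Robins2008}, and the corresponding function is
\begin{equation}\label{eq:mult}
\begin{pmatrix}1&\bar w\end{pmatrix}
\begin{pmatrix}0&GY_0\\(1-G)Y_1&-(1-G)Y_0\end{pmatrix}
\begin{pmatrix}1\\ \bar\delta\end{pmatrix},
\qquad w=\frac{e\,m_{10}}{(1-e)m_{00}},\quad \delta=\frac{m_{01}}{m_{00}}.
\end{equation}
Its conditional bias is $(1-e)m_{00}(\bar w-w)(\delta-\bar\delta)$. In both cases the data enter through a matrix, and the two working models act on opposite sides of it.

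\subsection{Existence of Double-Robust Estimators}

Our first result shows that this structure is present whenever double robustness is possible.

\begin{theorem}\label{th:main}
Consider the estimand \eqref{eq:theta} under Assumptions \ref{as:family} and \ref{as:pair}. The following are equivalent.
\begin{itemize}
\item[(a)] The pair $(\alpha,\beta)$ is double-robust at $p_0$.
\item[(b)] For all $p,\bar p$ in some neighborhood of $p_0$ with $\alpha(p)=\alpha(\bar p)$ or $\beta(p)=\beta(\bar p)$,
\[
F(p)=F(\bar p)+\nabla F(\bar p)\tp(p-\bar p).
\]
\item[(c)] There are a matrix $M(p)$ that is affine in $p$, a constant matrix $D$, and smooth vector functions $u(a)$ and $v(b)$ with the following property. For all $p$ near $p_0$, writing $u=u\{\alpha(p)\}$ and $v=v\{\beta(p)\}$,
\[
u\tp M(p)=F(p)\,u\tp D,\qquad M(p)v=F(p)\,Dv,\qquad u\tp Dv\ne0 .
\]
The matrices need not be square.
\end{itemize}
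If these conditions fail, then every open neighborhood $U$ of $p_0$ contains a point $\bar p$ for which there is $c_0>0$ such that, for all $N$ and all $\epsilon\in(0,1]$,
\begin{equation}\label{eq:lower}
\inf_{\hat\theta}\ \sup_{P\in\mathcal P_U(\bar p):\ \E\|p(X)-\bar p\|^2\le\epsilon^2}\ \Pr\nolimits_P\bigl(|\hat\theta-\theta|\ge c_0\epsilon^2\bigr)\ge\frac12 .
\end{equation}
\end{theorem}

Condition (c) supplies an estimator. Let $p(\cdot)$ take values near $p_0$, and let the working functions $\bar a(\cdot)$ and $\bar b(\cdot)$ take values near $\alpha(p_0)$ and $\beta(p_0)$. Put $\bar u=u\{\bar a(X)\}$ and $\bar v=v\{\bar b(X)\}$, and average
\begin{equation}\label{eq:ray}
\psi=\frac{\bar u\tp M(S)\,\bar v}{\bar u\tp D\,\bar v}
\end{equation}
over the sample. With $p=p(X)$, the eigenvector equations give
\begin{equation}\label{eq:bias}
\E[\psi|X]-F(p)=\frac{(\bar u-u)\tp\{M(p)-F(p)D\}(\bar v-v)}{\bar u\tp D\,\bar v}.
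\end{equation}
The estimator is therefore unbiased, with variance $O(1/N)$, if either working function is correct. The ratio \eqref{eq:ray} is the two-sided Rayleigh quotient of numerical analysis \citep{Ostrowski1959}, and its exactness when either eigenvector is exact is classical. The new statement is the converse.

Condition (b) says that the estimator based on the influence function, namely the average of $F(\bar p)+\nabla F(\bar p)\tp(S-\bar p)$, is itself DR. By Taylor's theorem, its bias is locally $O(\epsilon^2)$ even if both models are wrong. By \eqref{eq:lower}, when (b) fails, no estimator improves this order by using the knowledge that one model is exactly right.

Theorem \ref{th:main} yields restrictions on $F$ that do not depend on the choice of working models.

\begin{proposition}\label{pr:alg}
In the setting of Theorem \ref{th:main}, suppose that some working pair is double-robust at $p_0$.
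\begin{itemize}
\item[(i)] A nonzero polynomial vanishes at $(p,F(p))$ for all $p$ near $p_0$.
\item[(ii)] If both features are scalar and $\nabla^2F(p_0)\ne0$, then $M$ and $D$ can be taken to be $2\times2$.
\end{itemize}
\end{proposition}

For example, the logarithm of a nonconstant rational function is not algebraic. So no working pair is DR for the average conditional log odds ratio of two binary variables. In case (ii), if $D$ has rank one, the equation $\det(M-FD)=0$ can be written as $(\lambda_0-F)\lambda_3=\lambda_1\lambda_2$ with affine $\lambda_j$. This is the form considered by \citet{Robins2008}. Part (ii) rests on the classical argument that a doubly ruled surface is a plane or a quadric \citep{Hilbert1952}.

\section{Application to Difference-in-Differences}\label{sec:app}

In both designs $F$ depends on $p$ only through a vector $\mu$ of conditional expectations. For the panel and cross-section designs, respectively,
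\[
\mu=\bigl(e,\ e\,m_{10},\ (1-e)m_{00},\ (1-e)m_{01}\bigr)\in\R^4,
\qquad
\mu=(e_c,\ e_cm_c)_{c\ne11}\in\R^6 .
\]

\begin{assumption}\label{as:rich}(Free Moments)
The outcomes have finite means under each $Q_j$, and the affine map $p\mapsto\mu$ has rank $4$ in the panel design and rank $6$ in the cross-section design.
\end{assumption}

This holds for the family of all laws of $W$ with outcomes in a given finite set of two or more values. We call $p$ \emph{admissible} if the group or cell probabilities are positive and the trend assumption has a solution $m_{11}$, with all means in its domain. The working models may use all of $p$, including, in a panel, the dependence between $Y_0$ and $Y_1$.

\subsection{Panel Data}

For panels we can treat a wider class of assumptions, in which the trend is any contrast of the two means:
\begin{equation}\label{eq:phi}
\phi(m_{10},m_{11})=\phi(m_{00},m_{01}).
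\end{equation}
Here $\phi$ is real-analytic on an open convex set $\Omega\subset\R^2$, with positive derivative in its second argument. Assumption \ref{as:pt} is the case $\phi(m,m')=g(m')-g(m)$.

\begin{theorem}\label{th:panel}
Consider the panel design under \eqref{eq:phi} and Assumptions \ref{as:family} and \ref{as:rich}. The following are equivalent.
\begin{itemize}
\item[(a)] Some working pair is double-robust at some admissible point.
\item[(b)] At every admissible point, some working pair is double-robust.
\item[(c)] The level sets of $\phi$ are line segments, and their lines are all parallel, all pass through one point, or are all tangent to one nondegenerate conic.
\end{itemize}
Under Assumption \ref{as:pt}, these conditions hold if and only if $V$ is a polynomial of degree at most one. Equivalently, $g$ is an affine function of $m$, or of $\log|m-m_*|$ for some $m_*\notin I$.
\end{theorem}

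Thus \eqref{eq:add} and \eqref{eq:mult}, applied to a shifted or reflected outcome if necessary, cover every scale on which a panel estimator can be DR in the sense of Definition \ref{def:dr}. The logit, probit, complementary log-log and square-root scales are excluded. The conic case gives further DR trend models that do not come from a scale. An example for positive means is $m_{j1}=(1+\delta)(m_{j0}+\delta)$, where the larger root $\delta$ is common to the two groups.

The choice of working pair matters for crash counts. On the logarithmic scale $F=e\,m_{10}m_{01}/m_{00}$ is not affine in $p$ when $e$ is fixed. By Theorem \ref{th:main}(b), the propensity score alone cannot be one of the two features. The weight $w$ in \eqref{eq:mult} takes its place. It is the odds that a \emph{crash} in the before period, with covariates $X$, occurred at a treated site.

\subsection{Repeated Cross Sections}

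The cross-section design has two more free moments, and they change the answer.

\begin{theorem}\label{th:cross}
Consider the cross-section design under Assumptions \ref{as:pt}, \ref{as:family} and \ref{as:rich}. If $V$ is a polynomial of degree at most two, then at every admissible point some working pair is double-robust. Otherwise, no working pair is double-robust at any admissible point.
\end{theorem}

Up to affine changes of $m$ and $g$, the polynomials in Theorem \ref{th:cross} are the six variance functions of \citet{Morris1982}. Table \ref{tb:scales} lists them.

\begin{table}[htbp]
\centering
\caption{Existence of a double-robust, variation-independent working pair.}\label{tb:scales}
\vspace{0.1in}
\begin{tabular}{lllcc}
\hline
Family & $V(m)$ & Scale $g(m)$ & Panel & Cross sections\\ \hline
Normal & $1$ & $m$ & yes & yes\\
Poisson & $m$ & $\log m$ & yes & yes\\
Binomial & $m(1-m)$ & $\log\{m/(1-m)\}$ & no & yes\\
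Negative binomial & $m(1+m)$ & $\log\{m/(1+m)\}$ & no & yes\\
Gamma & $m^2$ & $-1/m$ & no & yes\\
Hyperbolic secant & $1+m^2$ & $\arctan m$ & no & yes\\
\multicolumn{3}{l}{Every other analytic scale, including probit} & no & no\\ \hline
\end{tabular}
\end{table}

One construction covers all six cases. Write $V(m)=v_0+v_1m+v_2m^2$ and
\[
x_c=e_c\begin{pmatrix}1\\m_c\end{pmatrix},\qquad
C_\delta=\exp\left\{\delta\begin{pmatrix}0&-v_2\\v_0&v_1\end{pmatrix}\right\}.
\]
Let $\delta=g(m_{01})-g(m_{00})$ be the common trend, and let $\gamma=g(m_{11})-g(m_{01})$ be the gap between the groups. The Appendix shows that there are positive numbers $r_0,r_1,r_2$ with
\begin{equation}\label{eq:flow}
x_{01}=r_0C_\delta x_{00},\qquad x_{11}=r_1C_\delta x_{10},\qquad x_{10}=r_2C_\gamma x_{00}.
\end{equation}
The working pair is
\begin{equation}\label{eq:pair}
\alpha=(\delta,r_0,r_1),\qquad\beta=(m_{01},m_{11},r_2).
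\end{equation}
Working values of these six quantities determine all $\bar e_c$ and $\bar m_c$ through \eqref{eq:flow} and $\sum_c\bar e_c=1$. Let $1_c$ be the indicator of cell $c$, and put $\sigma_{00}=\sigma_{11}=1$ and $\sigma_{01}=\sigma_{10}=-1$. The estimator of Theorem \ref{th:main}(b) is then the sample mean of
\begin{equation}\label{eq:crossest}
\psi=1_{11}\,\bar m_{11}-\sum_{c\ne11}\sigma_c\,\frac{\bar e_{11}V(\bar m_{11})}{\bar e_cV(\bar m_c)}\,1_c\,(Y-\bar m_c).
\end{equation}
This is the usual influence-function formula. It becomes DR because its ingredients are computed from the pair \eqref{eq:pair}.

For a binary outcome on the logit scale, the property can be checked directly. Let $n_{cy}$ be the probability, given $X$, of cell $c$ and $Y(0)=y$. Then
\[
\E[\psi|X]-e_{11}m_{11}=-\bar e_{11}V(\bar m_{11})\sum_c\sigma_c\Bigl(\frac{n_{c1}}{\bar n_{c1}}-\frac{n_{c0}}{\bar n_{c0}}\Bigr).
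\]
The feature $\alpha$ gives the odds of the after period given $G$, $Y(0)$ and $X$. If it is correct, the two terms of each group cancel. The feature $\beta$ gives the two untreated after-period risks, and the odds of $G=1$ among before-period units with $Y=0$. If it is correct, the after-period terms vanish and the before-period terms cancel.

\section{Discussion}\label{sec:dis}

The scale of a DID analysis is usually chosen to make identification plausible. Our results show that, together with the sampling design, it also decides whether an estimator can be protected by two variation-independent working models. For the crash modification factor under proportional trends, that protection is available through \eqref{eq:mult}. For probit DID it is not available in either design.

The negative results have limits. First, variation independence cannot be dropped from Theorem \ref{th:panel}. Keeping one randomly chosen period for each unit turns a panel into repeated cross sections. On the logit scale, \eqref{eq:crossest} is then still unbiased for its target if either working function is correct. But the six components of \eqref{eq:pair} are now functions of four moments, so the two models constrain each other. We have not classified such overlapping pairs.

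Second, the lower bound \eqref{eq:lower} uses laws that vary rapidly with $X$. It does not prevent accurate estimation on any scale when all the regressions are sufficiently smooth. Third, our features are finite-dimensional functions of the conditional law at one covariate value. Features such as derivatives in $X$, or the whole density of a continuous outcome, are not covered. Finally, we have classified scales for two groups and two periods only. Theorem \ref{th:main} applies to any design whose estimand has the form \eqref{eq:theta}, but restrictions on earlier trends constrain the observed law and would need a separate analysis.

\section*{Appendix}

Define vectors in $\R^{k+2}$ by
\[
\xi(p)=(1,\ p,\ F(p)),\qquad \eta(p)=\bigl(F(p)-p\tp\nabla F(p),\ \nabla F(p),\ -1\bigr).
\]
We call $\xi(p)$ the lift of $p$. The identity in Theorem \ref{th:main}(b) reads $\eta(\bar p)\tp\xi(p)=0$. The hyperplane $\eta(p)^\perp$ is spanned by $\xi(p)$ and its partial derivatives. By Assumption \ref{as:pair}, $A(\bar p)$ and $B(\bar p)$ are manifolds whose tangent spaces at $\bar p$ together span $\R^k$.

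\subsection*{Proof of Theorem \ref{th:main}}

\emph{Step 1: if (b) fails, then \eqref{eq:lower} holds, and hence (a) fails.} Fix $U$, and write $R(p)=F(p)-F(\bar p)-\nabla F(\bar p)\tp(p-\bar p)$. After exchanging $\alpha$ and $\beta$ if necessary, there are $\bar p\in U$ and $p^*\in A(\bar p)$ with $R(p^*)\ne0$. Consider the equation
\[
(1-t)p^A+tp^*=p^B,\qquad p^A\in A(\bar p),\quad p^B\in B(\bar p).
\]
At $t=0$ it has the solution $p^A=p^B=\bar p$. There its derivative in $(p^A,p^B)$ is onto, because the tangent spaces span $\R^k$. The implicit function theorem gives, for small $t$, solutions within $O(t)$ of $\bar p$. For these solutions,
\[
\Delta:=(1-t)F(p^A)+tF(p^*)-F(p^B)=(1-t)R(p^A)+tR(p^*)-R(p^B)=tR(p^*)+O(t^2).
\]
Fix a small $t\in(0,1)$ with $\Delta\ne0$.

We now use a mixture argument in the manner of \citet{RobinsRitov1997}. Put $h=\epsilon^2/2$. All the laws below have $p(\cdot)=\bar p$ on $(h,1]$, so they satisfy $\E\|p(X)-\bar p\|^2\le\epsilon^2$. Let $P_B$ have $p(\cdot)=p^B$ on $[0,h]$. To define a random law $P_\omega$, divide $[0,h]$ into $J$ equal intervals. On each, independently, set $p(\cdot)=p^*$ with probability $t$ and $p(\cdot)=p^A$ otherwise. All these laws lie in $\mathcal P_U(\bar p)$.

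We have $(1-t)Q_{p^A}+tQ_{p^*}=Q_{p^B}$. Hence, given covariate values no two of which share one of the $J$ intervals, the sample has the same law under $P_B^N$ and under $\E_\omega P_\omega^N$. The total variation distance between these two laws is at most $N^2/J$. Also, $\theta(P_\omega)\to\theta(P_B)+h\Delta$ in probability as $J\to\infty$.

Fix an estimator, and let $\pi$ be the probability under $P_B$ that $|\hat\theta-\theta(P_B)|<h|\Delta|/3$. Under $P_B$, its error is at least $h|\Delta|/3$ with probability $1-\pi$. Under the mixture, its error is at least $h|\Delta|/3$ with probability at least $\pi-o(1)$ as $J\to\infty$. This proves \eqref{eq:lower} with $c_0=|\Delta|/6$.

\emph{Step 2: (b) implies (c).} Let (b) hold on the open set $U$, and put $(a_0,b_0)=(\alpha(p_0),\beta(p_0))$. The lifts of $A(p_0)\cup B(p_0)$ lie in $\eta(p_0)^\perp$. Their span contains $\xi(p_0)$ and the derivatives of $\xi$ along both tangent spaces, so it is all of $\eta(p_0)^\perp$. Choose $p_1,\ldots,p_l\in A(p_0)$ and $p_{l+1},\ldots,p_{k+1}\in B(p_0)$ whose lifts form a basis of this hyperplane.

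Since $\alpha$ and $\beta$ are submersions, these points extend to smooth functions $p_i(a)$ for $i\le l$ and $p_i(b)$ for $i>l$, with values in $U$, such that $\alpha\{p_i(a)\}=a$ and $\beta\{p_i(b)\}=b$. Choose a neighborhood $\mathcal A\times\mathcal B$ of $(a_0,b_0)$ that lies in the open set $(\alpha,\beta)(U)$ and on which the $k+1$ lifts stay independent. By (b), these lifts span $\eta(\bar p)^\perp$ for every $\bar p\in U$ with $(\alpha(\bar p),\beta(\bar p))=(a,b)$.

Define the exterior products
\[
u(a)=\bigwedge_{i\le l}\xi\{p_i(a)\},\qquad v(b)=\bigwedge_{i>l}\xi\{p_i(b)\},
\]
where an empty product is $1$. For $\zeta\in\R^{k+2}$, the map $(u,v)\mapsto u\wedge v\wedge\zeta$ takes values in $\bigwedge^{k+2}\R^{k+2}\cong\R$. Restrict this bilinear form to $\spn u(\mathcal A)\times\spn v(\mathcal B)$ and choose bases of the two spaces. Its matrix $\Lambda(\zeta)$ is linear in $\zeta$, so we can write $\Lambda(1,p,z)=M(p)-zD$.

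If $p\in U$ and $\alpha(p)=a\in\mathcal A$, then (b) gives $u(a)\wedge v(b)\wedge\xi(p)=0$ for every $b\in\mathcal B$. The vectors $v(b)$ span the second space, so $u(a)\tp\{M(p)-F(p)D\}=0$. The right eigenvector equation follows in the same way. Finally, $u\tp Dv\ne0$ because $(0,0,1)\notin\eta(\bar p)^\perp$.

\emph{Step 3: (c) implies (a).} The denominator of \eqref{eq:ray} is bounded away from zero for working values near $(\alpha(p_0),\beta(p_0))$. Since $M$ is affine, $\E[\psi|X]-F(p)=\bar u\tp\{M(p)-F(p)D\}\bar v/\bar u\tp D\bar v$. The eigenvector equations turn this into \eqref{eq:bias}. Take $\bar a=\alpha(\bar p)$ and $\bar b=\beta(\bar p)$. For small $U$, the bounded variable $\psi$ has mean $\theta$ throughout $\mathcal P_U(\bar p)$, and Chebyshev's inequality gives (a). \hfill$\square$

\subsection*{Proof of Proposition \ref{pr:alg}}

(i) Let $\rho$ be the largest rank of $M(p)-zD$ over $(p,z)\in\R^{k+1}$. Fix $p$ near $p_0$, and let $j$ be the rank of $\Lambda=M(p)-F(p)D$. Choose bases in which $\Lambda$ has an identity block of order $j$ in its upper left corner and zeros elsewhere, and in which the null vectors $u$ and $v$ are the $(j+1)$th basis vectors. The leading minor of order $j+1$ of $\Lambda-tD$ equals $-t\,u\tp Dv+O(t^2)$. Hence $j<\rho$. Every minor of order $\rho$ therefore vanishes at $(p,F(p))$, and at least one of these minors is a nonzero polynomial.

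(ii) Differentiating (b) twice along curves in $A(p_0)$ and $B(p_0)$ shows that the quadratic form $\nabla^2F(p_0)$ vanishes on the distinct hyperplanes $\ker d\alpha$ and $\ker d\beta$. It is thus a nonzero multiple of the product $d\alpha\,d\beta$, and has rank two. By Step 2 above, $\eta(p)$ is a smooth function $\eta(a,b)$ of $(\alpha(p),\beta(p))$. After shrinking $\mathcal A\times\mathcal B$, this function is an injective immersion. Its last coordinate is $-1$, so any two of its values at distinct arguments are linearly independent.

Let $L_a=\spn\{\eta(a,b):b\in\mathcal B\}$ and $K_b=\spn\{\eta(a,b):a\in\mathcal A\}$. The space $L_a$ is orthogonal to the lifts of the $(k-1)$-dimensional manifold $\{\alpha=a\}$, which span at least $k$ dimensions. So $\dim L_a=2$, and likewise $\dim K_b=2$. Let $E$ be the span of all the $\eta(a,b)$. For $a\ne a'$, each $K_b$ is spanned by $\eta(a,b)$ and $\eta(a',b)$, so $E=L_a+L_{a'}$.

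Suppose that $\dim E\le3$. Then the independent vectors $\eta,\partial_a\eta,\partial_b\eta$ span $E$ at every point. The vector $\xi(p)$ is orthogonal to $\eta(p)$ and to its derivatives, so $\xi(p)\in E^\perp$ for all $p$ near $p_0$. This is impossible, because these lifts span at least $k+1$ dimensions. Hence $\dim E=4$, and any two of the $L_a$ are complementary in $E$. The same holds for the $K_b$.

Identify $E$ with $\R^2\otimes\R^2$ so that three of the $L_a$ are $(1,0)\otimes\R^2$, $(0,1)\otimes\R^2$ and $(1,1)\otimes\R^2$. A two-dimensional subspace that meets all three nontrivially has the form $\R^2\otimes v$. Thus $K_b=\R^2\otimes v(b)$. The same argument with three of the $K_b$ gives $L_a=u(a)\otimes\R^2$. So $\eta(a,b)$ is a nonzero multiple of $u(a)\otimes v(b)$, and $u$ and $v$ can be chosen smooth by fixing one argument of $\eta$. Define the $2\times2$ matrix $\Lambda(\zeta)$ by $u\tp\Lambda(\zeta)v=(u\otimes v)\tp\zeta$, where $u\otimes v$ is regarded as an element of $E\subset\R^{k+2}$. Then (c) follows as at the end of Step 2. \hfill$\square$

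\subsection*{A Reduction Common to Both Designs}

Write $F=f\circ\mu$, where $\mu\in\R^d$ with $d=4$ or $d=6$. From now on, $\xi$ and $\eta$ are formed from $f$ and lie in $\R^{d+2}$. The positive multiples of the lifts form a cone $\mathcal C$. In each design, after a linear change of coordinates, $\mathcal C$ is locally the zero set of a function $\Psi$ that is homogeneous of degree zero and has nonzero gradient.

\begin{lemma}\label{le:flat}
Suppose that a working pair is double-robust at $p_0$, and let $\bar\mu$ be close to $\mu(p_0)$. Put $\bar\xi=\xi(\bar\mu)$, and let $H=\ker d\Psi(\bar\xi)$.
\begin{itemize}
\item[(i)] Two manifolds pass through $\bar\mu$ whose tangent spaces together span $\R^d$, and within each of which $\eta(\mu)\tp\xi(\mu')=0$ for all $\mu,\mu'$.
\item[(ii)] The restriction of $\nabla^2\Psi(\bar\xi)$ to $H$ has even rank.
\item[(iii)] If that rank is $d$, there are linear subspaces $\Pi_1,\Pi_2$ of dimension $d/2+1$ with $\Pi_1+\Pi_2=H$ and $\Pi_1\cap\Pi_2=\spn\bar\xi$, on each of which $\Psi$ vanishes near $\bar\xi$.
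\end{itemize}
\end{lemma}

\noindent\emph{Proof.} By Assumption \ref{as:rich}, $\bar\mu=\mu(\bar p)$ for some $\bar p$ near $p_0$. Take a small submanifold of $A(\bar p)$ through $\bar p$ whose tangent space is a complement of the kernel of $d\mu$ within the tangent space of $A(\bar p)$. Do the same for $B(\bar p)$. By Theorem \ref{th:main}(b), their images under $\mu$ satisfy (i).

Differentiating $\Psi\{\xi(\mu)\}=0$ twice shows that $\nabla^2\Psi(d\xi,d\xi)$ is a nonzero multiple of $\nabla^2f$. By homogeneity, $\nabla^2\Psi(\bar\xi)\bar\xi=-\nabla\Psi(\bar\xi)$, which vanishes on $H$. So the rank in (ii) is the rank $\rho$ of $\nabla^2f(\bar\mu)$. Differentiating the identity in (i) twice shows that this form vanishes on each of the two tangent spaces. Modulo its null space, each of them therefore has dimension at most $\rho/2$, and together they span $\rho$ dimensions. Hence both have dimension $\rho/2$, and $\rho$ is even.

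If $\rho=d$, both manifolds have dimension $d/2$, and $\eta$ is an immersion at $\bar\mu$. On either manifold, the values of $\xi$ span at least $d/2+1$ dimensions, and so do the values of $\eta$. These two spans are orthogonal in $\R^{d+2}$, so each has dimension exactly $d/2+1$. Let $\Pi_i$ be the span of the lifts of the $i$th manifold. The positive multiples of these lifts form a manifold of dimension $d/2+1$, and thus a neighborhood of $\bar\xi$ in $\Pi_i$. Since the tangent spaces span $\R^d$, we have $\Pi_1+\Pi_2=H$. Counting dimensions gives the intersection. \hfill$\square$

\medskip
For sufficiency we use the following observation. Extend the features to $\mathcal C$ by making them constant along rays. Suppose that, near the given point, each level set of $\alpha$ and of $\beta$ in $\mathcal C$ is an open piece of a linear subspace. Such a subspace lies in the tangent hyperplane of $\mathcal C$ at every point of the piece. Then Theorem \ref{th:main}(b) holds.

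\subsection*{Proof of Theorem \ref{th:panel}}

The vectors $x=e(1,m_{10},m_{11})$ and $y=(1-e)(1,m_{00},m_{01})$ together form an invertible linear function of $\xi$. Put $\Phi(x)=\phi(x_1/x_0,x_2/x_0)$ for $x=(x_0,x_1,x_2)$, and $\Psi(x,y)=\Phi(x)-\Phi(y)$. Clearly (b) implies (a), as there is an admissible point whenever the estimand is defined. Steps 1--3 show that (a) implies (c), and Step 4 shows that (c) implies (b).

\emph{Step 1: the rank.} Take the basis $x,s,n$ of $\R^3$ with $s=x_0(0,\phi_2,-\phi_1)$ and $d\Phi(n)=1$, where subscripts on $\phi$ denote derivatives. Then $d\Phi(x)=d\Phi(s)=0$, and
\[
\kappa(x):=\nabla^2\Phi(s,s)=\phi_2^2\phi_{11}-2\phi_1\phi_2\phi_{12}+\phi_1^2\phi_{22}
\]
is a nonzero multiple of the curvature of the level curve of $\phi$. By homogeneity, the Hessian of $\Phi$ at $x$, evaluated at $\rho x+\nu s+\tau n$, equals
\[
\kappa(x)\nu^2+\tau(-2\rho+c_1\nu+c_2\tau)
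\]
for some constants $c_1,c_2$. Use primes for the corresponding coordinates at $y$. On $H$ we have $\tau=\tau'$, so the Hessian of $\Psi$ is $\kappa(x)\nu^2-\kappa(y)\nu'^2+\tau\lambda$. Here $\lambda$ is a linear form that contains $-2(\rho-\rho')$, so $\nu,\nu',\tau,\lambda$ are independent. The rank is two plus the number of nonzero values among $\kappa(x)$ and $\kappa(y)$. By Lemma \ref{le:flat}(ii), at each point near the one in (a), either both values are zero or neither is.

\emph{Step 2: both values are zero.} Suppose that neither is. Then $\Phi(x+th)$ is constant for small $t$ only if $h\in\spn x$, and similarly at $y$. Let $\Pi$ be either of the three-dimensional subspaces in Lemma \ref{le:flat}(iii). We claim that it is the graph of an invertible linear map.

Suppose that $(0,h)\in\Pi$ with $h\ne0$. Then $\Phi(y+th)=\Phi(x)$ for small $t$, so $h\in\spn y$. Hence $(0,y)$ and $(x,0)$ both lie in $\Pi$. For any $(h_1,h_2)\in\Pi$ we get $\Phi(x+th_1)=\Phi(y+t\omega h_2)$ for small $t$ and all $\omega$ near $1$. Differentiating in $\omega$ shows that both sides are constant in $t$. So $h_1\in\spn x$ and $h_2\in\spn y$, which contradicts $\dim\Pi=3$. The case $(h,0)\in\Pi$ is symmetric, and the claim follows.

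Write $\Pi_i=\{(L_iz,z):z\in\R^3\}$. Then $L_iy=x$, and $\Phi\circ L_i=\Phi$ near $y$. The map $L=L_2^{-1}L_1$ fixes $y$ and preserves $\Phi$ near $y$. Since $\Pi_1\cap\Pi_2$ is one-dimensional,
\begin{equation}\label{eq:fix}
\ker(L-\mathrm{Id})=\spn y.
\end{equation}
Now $L$ induces a projective map of the plane that fixes $(m_{00},m_{01})$ and preserves $\phi$ nearby. In the local coordinates $(m,\phi)$, it has the form $(m,\phi)\mapsto(m+\chi(m,\phi),\phi)$, with $\chi=0$ at the fixed point. There are two cases.

If $d\chi=0$ there, then $L$ induces the identity on $\R^3/\spn y$. So $L-\mathrm{Id}$ has rank at most one, contrary to \eqref{eq:fix}. If $d\chi\ne0$, then $\{\chi=0\}$ is a curve of fixed points. These are eigenvectors of $L$, and their eigenvalues tend to $1$ as they approach $y$. As $L$ has finitely many eigenvalues, those close to $y$ have eigenvalue $1$. This also contradicts \eqref{eq:fix}.

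\emph{Step 3: the family of lines.} By Step 2, the curvature vanishes on an open subset of $\Omega$, and by analyticity on all of $\Omega$. Each connected component of a level set is therefore a full chord of $\Omega$. Each level set is also connected. Indeed, if two points have the same value of $\phi$, Rolle's theorem gives a point at which the segment joining them is tangent to a level curve, and the segment then lies in that chord.

We can thus write the level set $\{\phi=t\}$ as $\ell(t)\tp(1,m,m')=0$, where $\ell$ has last coordinate $-1$ and is analytic on the interval $\phi(\Omega)$. Differentiating $\ell\{\Phi(x)\}\tp x=0$ gives
\begin{equation}\label{eq:grad}
\ell'(t)\tp x\ne0,\qquad\nabla\Phi(x)=-\frac{\ell(t)}{\ell'(t)\tp x}\qquad\text{at }t=\Phi(x).
\end{equation}

Apply Lemma \ref{le:flat}(i) at a point $(x,y)$ with $m_{10}\ne m_{00}$, so that $x$ and $y$ are not parallel. The trend $\Phi(y)$ has a nonzero differential along at least one of the two manifolds. That manifold contains a curve $(x(t),y(t))$ with $\Phi\{x(t)\}=\Phi\{y(t)\}=t$, passing through $(x,y)$ at $t=t_0$. Since $\nabla\Psi$ is normal to $\mathcal C$, the identity in Lemma \ref{le:flat}(i) and \eqref{eq:grad} give a scalar function $w$ such that
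\[
\ell(t)\tp x(t')=w(t)\,\ell(t)\tp y(t')\qquad\text{for all $t,t'$ near $t_0$}.
\]
Evaluate this identity and its derivative in $t'$ at $t'=t_0$, and eliminate $w(t)$. With dots for derivatives at $t_0$, we find $\Gamma\{\ell(t)\}=0$, where
\[
\Gamma(\ell)=(\ell\tp x)(\ell\tp\dot y)-(\ell\tp\dot x)(\ell\tp y).
\]
We have $d\Phi(\dot x)=d\Phi(\dot y)=1$. So all four factors are nonzero linear forms, and $x$ is parallel to neither $\dot x$ nor $y$. By unique factorization, $\Gamma$ is a nonzero quadratic form. By analyticity, $\Gamma\{\ell(t)\}=0$ for all $t\in\phi(\Omega)$.

If $\Gamma$ is nondegenerate, the lines are tangent to its dual conic. Otherwise, the real zeros of $\Gamma$ lie in a union of two planes, and by analyticity $\ell(t)$ stays in one of them. The lines then have a common point, possibly at infinity. This proves (c).

\emph{Step 4: construction.} Assume (c). The points $\ell(t)$ lie on a line or on a nondegenerate conic in the dual projective plane. Put $j=1$ in the first case and $j=2$ in the second. Near any given $t$, the vector $\ell(t)$ is then proportional to $q\{\delta(t)\}$, where $\delta$ is smooth and $q$ is a polynomial of degree $j$ with linearly independent coefficient vectors in $\R^3$. On $\mathcal C$, the polynomials $q(\tau)\tp x$ and $q(\tau)\tp y$ have the common root $\delta=\delta\{\Phi(x)\}$, which is simple by \eqref{eq:grad}. Write
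\[
q(\tau)\tp x=(\tau-\delta)h_1(\tau),\qquad q(\tau)\tp y=(\tau-\delta)h_0(\tau).
\]
Let $\alpha=\delta$. Let $\beta\in\R^{2j-1}$ list the ratios of the coefficients of $(h_1,h_0)$ to one chosen nonzero coefficient.

The linear map $(x,y)\mapsto(q\tp x,q\tp y)$ is onto the pairs of polynomials of degree at most $j$. So $(\alpha,\beta)$ has a smooth local right inverse through the given point, and it is a working pair. The level sets of $\alpha$ are locally the subspaces $\{q(\delta)\tp x=q(\delta)\tp y=0\}$. Those of $\beta$ are locally the preimages of the subspaces $\{(\lambda h_1,\lambda h_0):\lambda\text{ affine in }\tau\}$. By the observation after Lemma \ref{le:flat}, the pair is DR.

\emph{Step 5: scales.} If $\phi(m,m')=g(m')-g(m)$, then
\[
\kappa=g'(m)^2g''(m')-g'(m')^2g''(m)=g'(m)^2g'(m')^2\{V'(m)-V'(m')\}.
\]
So (c) forces $V'$ to be constant. Conversely, the level lines are parallel if $V$ is constant, and they pass through $(m_*,m_*)$ if $V$ is proportional to $m-m_*$. \hfill$\square$

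\subsection*{Proof of Theorem \ref{th:cross}}

The vector $x=(x_c)\in\R^8$ is an invertible linear function of $\xi$. Regard $m_c$ as the ratio of the two coordinates of $x_c$, and put $\Psi(x)=\sum_c\sigma_cg(m_c)$.

\emph{Sufficiency.} Along a path $\delta\mapsto C_\delta(1,m)\tp$, the ratio of the second coordinate to the first solves $\dot m=V(m)$. So $g(m)$ increases at unit rate, and the first coordinate stays positive while $m$ remains in $I$. Together with Assumption \ref{as:pt}, this gives \eqref{eq:flow} with smooth positive $r_0,r_1,r_2$.

Given the six values in \eqref{eq:pair}, we know $\gamma$, and we know $x_{01}$ up to a factor. Then \eqref{eq:flow} gives $x_{00}$, $x_{10}$ and $x_{11}$ in turn, and $\sum_ce_c=1$ fixes the factor. The map $\mu\mapsto(\alpha,\beta)$ between open sets of $\R^6$ thus has a smooth left inverse, and it defines a working pair.

With $\alpha$ fixed, the first two equations of \eqref{eq:flow} define a linear subspace. On it both groups have trend $\delta$, so it lies locally in $\mathcal C$. With $\beta$ fixed, $x_{01}$ and $x_{11}$ lie on fixed lines through the origin and the third equation holds. This again defines a linear subspace. On it the gap between the groups is $\gamma$ in both periods, so it too lies locally in $\mathcal C$. These subspaces are locally the level sets of $\alpha$ and $\beta$, and the pair is DR.

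\emph{Necessity.} Suppose that some working pair is DR at an admissible point, and let $\bar\xi$ be any nearby lift. Number the cells $1,\ldots,4$, and write $m=(m_1,\ldots,m_4)$.

\emph{Step 1: a subspace along which the means vary.} Write a displacement of $x_c$ as $\rho_cx_c+\tau_cn_c$, where $n_c$ is chosen so that $\sigma_cg(m_c)$ has differential $\tau_c$. By homogeneity, the Hessian of $\sigma_cg(m_c)$ is $\tau_c\lambda_c$, where $\lambda_c$ is $-2\rho_c$ plus a multiple of $\tau_c$. On $H=\{\sum_c\tau_c=0\}$, the Hessian of $\Psi$ equals $\sum_{c\le3}\tau_c(\lambda_c-\lambda_4)$, which has rank $6$. So Lemma \ref{le:flat}(iii) applies. The differential $dm$ has rank $3$ on $H=\Pi_1+\Pi_2$. It therefore has rank at least $2$ on one of these four-dimensional subspaces, which we call $\Pi$. The same bound holds at nearby points of $\Pi$. In Steps 2 and 3, differentials are restricted to $\Pi$.

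\emph{Step 2: a direction that moves only two means.} We claim that there are points $x\in\Pi$ arbitrarily close to $\bar\xi$, and directions $h\in\Pi$, such that $dm(h)\ne0$ at $x$ and two coordinates of $dm(h)$ vanish.

Such an $h$ exists if $dm$ has rank $3$ at $x$. It also exists if two of the forms $dm_c$ are linearly dependent, because their common kernel is then larger than $\ker dm$. So if the claim fails, then throughout a neighborhood of $\bar\xi$ in $\Pi$, the rank is $2$ and any two of the $dm_c$ are independent. In that case each projection $\Pi\to\R^2$, $x\mapsto x_c$, is onto. Its kernel $K_c$ is two-dimensional, and $\ker dm_c=\spn x+K_c$. The plane $E(x)=\ker dm$ is the intersection of any two of these kernels.

Suppose that $o\in K_c\cap K_{c'}$ with $c\ne c'$. Then $o\in E(x)$ for all $x$ in the neighborhood. So, for every cell $c''$, the vector $o_{c''}$ is parallel to all $x_{c''}$ in an open subset of $\R^2$. This forces $o=0$. Hence the $K_c$ are pairwise complementary in $\Pi$, and $K_3$ is the graph of an isomorphism $L:K_1\to K_2$.

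Write $x=k_1+k_2$ with $k_i\in K_i$. Both terms are nonzero, since $x_1$ and $x_2$ are nonzero. Both lie in $\ker dm_1\cap\ker dm_2$, so $E(x)=\spn(k_1,k_2)$. The planes $E(x)$ and $K_3$ lie in the three-dimensional space $\ker dm_3$, so they meet nontrivially. It follows that $k_2$ is parallel to $Lk_1$. This cannot hold for all $(k_1,k_2)$ in an open set, and the claim is proved.

\emph{Step 3: the differential equation.} Take $x$ and $h$ as in Step 2. Along $x+th$, each mean is a fractional linear function of $t$, and two of them are constant. Since $\Psi=0$ along this line, the other two, say $m_c(t)$ and $m_{c'}(t)$, satisfy
\[
g\{m_{c'}(t)\}=\pm g\{m_c(t)\}+\text{constant},
\]
and both have nonzero derivative. For a function $z(t)$, let $\mathcal Sz=z'''/z'-\frac32(z''/z')^2$ be its Schwarzian derivative. The ratio $\mathcal Sz/z'^2$ is unchanged when $z$ is replaced by $\pm z$ plus a constant. If $z=g\circ m$ with $m$ fractional linear, then $\mathcal Sz=(\mathcal Sg)(m)\,m'^2$, so the ratio equals
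\[
\frac{\mathcal Sg}{g'^2}(m)=\frac12J(m),\qquad\text{where }J=V'^2-2VV''.
\]
Hence $J(m_c)=J(m_{c'})$ at $x$. Letting $x\to\bar\xi$, we obtain $\prod_{c<c'}\{J(m_c)-J(m_{c'})\}=0$ at $\bar\xi$.

Since $\bar\xi$ was arbitrary, this product vanishes on a connected open piece of the analytic manifold $\{m:\sum_c\sigma_cg(m_c)=0\}$. One of its factors then vanishes identically there. Any two of the four means vary freely on that manifold, so $J$ is constant on an interval. As $J'=-2VV'''$ and $V>0$, we get $V'''=0$ on that interval, and by analyticity on all of $I$. \hfill$\square$

\end{document}
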